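# Nonparametric Contextual Bandit Optimization without Observing the Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box policy search submits a policy, receives one loss value, and never learns which context occurred. We determine the cost of this blindness in continuous-action contextual bandits, for losses that are smooth and strongly convex in the action and comparators in the unit ball of a reproducing kernel Hilbert space (RKHS). For every bounded kernel, the minimax regret of a blind learner is $N_T\sqrt T$ up to logarithmic factors, where $N_T$ is defined by the Kolmogorov widths of the kernel. The upper bound uses a Newton method that learns curvature from rare, wide perturbations. For $d$ unobserved features it improves the best known regret from $\tilde O(d^{3/2}\sqrt T)$ to $\tilde O(d\sqrt T)$. For Sobolev policies our bounds match up to constants, and hiding the context has the same effect on the rate as doubling its dimension. For exactly quadratic losses this penalty shrinks to at most a logarithm, because the learner can use its own loss to signal the context.

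## 1 Introduction

An agent that learns from evaluative feedback can explore in two ways. It can perturb its action and attribute the outcome to the state in which it acted. It can also perturb its whole policy, deploy it, and record only the resulting loss. The second approach is common in policy search. It is the only one available when the policy runs on a device that reports losses but withholds its inputs.

Corcoran et al. take the second approach to contextual bandits with continuous actions. They approximate an RKHS of policies by random features and run zeroth order gradient descent on the weights. Their protocol reveals the context, but their algorithm uses it only to evaluate the current policy. We call such a learner *blind*. A learner whose updates may use the contexts is *sighted*.

How well can any blind learner do, and how much would it gain by looking? Two difficulties arise. First, each round's loss is curved in only one direction of weight space, and that direction is hidden. The learner therefore does not know where exploration is expensive. Second, a blind learner may submit any policy, including one designed to make the loss reveal the context. A lower bound must account for such policies, and they turn out to be powerful.

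This paper makes three contributions. We characterize the blind minimax regret for every bounded kernel, up to logarithmic factors. We find its exact order for Sobolev spaces, where it is polynomially larger than the sighted regret. Finally, we show that for quadratic losses and Sobolev policies, blind and sighted learners have the same regret exponent. For example, with the Laplace kernel on an interval, the regret is of order $T^{3/5}$ for a sighted learner and $T^{2/3}$ for a blind one. With quadratic losses the blind learner returns to $T^{3/5}$, up to a logarithm.

## 2 Related Work

We draw on work in contextual bandits, in zeroth order optimization, and in approximation and estimation from limited information. Table 1 places our bounds beside the closest earlier ones.

**Notation** We write $T\ge3$ for the horizon, $d$ for the number of features, $p$ for the context dimension and $r$ for Sobolev smoothness. Regret is total rather than average. The positive constants $c,C$ may change from line to line. They depend only on the curvature bounds $m,\beta$, except in results about a specific kernel, where they may also depend on that kernel.

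| Policies | Learner | Losses | Regret | Source |
|---|---|---|---|---|
| Linear | Blind | Smooth, str. convex | $\tilde O(d^{5/2}\sqrt T)$ | Suggala et al. (2024) |
| Linear | Blind | Bounded, convex | $\tilde O(d^{3/2}\sqrt T)$ | Bakhtiari et al. (2026) |
| Linear | Blind | Smooth, str. convex | $\tilde O(d\sqrt T)$ | Theorem 2 |
| Any bounded kernel | Blind | Smooth, str. convex | $\tilde\Theta(N_T\sqrt T)$ | Theorem 3 |
| Sobolev | Sighted | Smooth, str. convex | $\Theta(T^{(p+2r)/(p+4r)})$ | Theorem 4 |
| Sobolev | Blind | Smooth, str. convex | $\Theta(T^{(p+r)/(p+2r)})$ | Theorem 4 |
| Sobolev | Blind | Quadratic | $\tilde\Theta(T^{(p+2r)/(p+4r)})$ | Theorem 5 |

Table 1: Conditions on the loss refer to its dependence on the action.

### 2.1 Contextual Bandits with and without the Context

**Observed Contexts** Saha et al. (2021) obtain $\tilde O(\sqrt{dT})$ regret for linear policies and convex losses of a scalar action. Akhavan et al. (2024) find minimax rates for losses that are Hölder continuous in the context. Our sighted bound uses standard arguments and serves only as a benchmark.

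**Hidden Contexts** Vemula et al. (2019) contrast exploration in parameter space with exploration in action space by comparing upper bounds for particular algorithms. Hanna et al. (2022) study linear contextual bandits in which users send the learner little or nothing about their contexts. Neither gives minimax rates for nonparametric policies.

Corcoran et al. state a bound of $O(\sqrt{T\log^3T})$ for their blind algorithm. Its constants involve the least positive eigenvalue of the $T\times T$ kernel matrix, so it is not uniform over context sequences. Its proof also uses strong convexity of each round's loss in the weights, whereas that loss has a Hessian of rank at most one. We do not use their analysis. For the Gaussian kernel, Theorem 4 identifies when their rate is attainable uniformly.

### 2.2 Zeroth Order Optimization with Unknown Curvature

Our algorithm combines one-point gradient estimates (Flaxman et al., 2005) with the online Newton step (Hazan et al., 2007). Newton methods with estimated Hessians were developed by Lattimore and György (2023) and Suggala et al. (2024). The latter treat regression with unobserved features explicitly, and we follow their plan of proving that the cumulative Hessian estimate concentrates. Our addition is to estimate slope and curvature at different scales.

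The best general bound we know is $\tilde O(d^{3/2}\sqrt T)$, due to Bakhtiari et al. (2026). It allows arbitrary bounded convex losses and an adaptive adversary. In that generality, Rajaraman and Han (2026) show that the exponent of $d$ cannot be below $4/3$. We obtain exponent one by using curvature in the action and, like Suggala et al., by playing weights outside the comparator set.

### 2.3 Approximation and Estimation from Limited Information

Random features for kernel learning are due to Rahimi and Recht (2007). We retain a good subspace exactly and approximate the remainder by Gaussian functionals, as in Monte Carlo approximation (Mathé, 1991).

Our lower bound perturbs a quadratic locally, following Polyak and Tsybakov (1990). It then combines the van Trees inequality with a bound on the trace of the Fisher information, as Barnes et al. (2020) do under communication constraints. Without contexts, exact quadratics already give the worst-case regret for smooth, strongly convex losses (Shamir, 2013). Theorem 5 shows that this fails for blind learners. Its algorithm borrows the simulation of samples from one-bit messages (Acharya et al., 2020) and adaptive partitions of the context space (Slivkins, 2014).

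## 3 Blind Nonparametric Bandit Optimization

Let $k$ be a kernel on a set $S$ with $\sup_s k(s,s)=1$. Let $\mathcal H$ be its RKHS and put $\phi(s)=k(s,\cdot)$. An oblivious adversary fixes contexts $s_t\in S$ and losses $\ell_t:\mathbb R\to\mathbb R$.

In round $t$ the learner submits an arbitrary policy $\pi_t:S\to\mathbb R$ and observes $y_t=\ell_t(\pi_t(s_t))$. A blind learner observes nothing else. A sighted learner also observes $s_t$. The regret is

$$\mathbb E\sum_{t=1}^T y_t-\min_{\|\pi\|_{\mathcal H}\le1}\sum_{t=1}^T\ell_t(\pi(s_t)).$$

Our algorithm first samples features. Take a subspace $V\subset\mathcal H$ of dimension at most $n$, with orthogonal projection $P$, and put $P^\perp=I-P$. Let $G_1,\dots,G_n$ be independent isonormal processes on $\mathcal H$, that is, centered Gaussian processes with covariance $\langle f,g\rangle$. Writing $Pf$ in orthonormal coordinates, padded with zeros if necessary, define

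$$Jf=\big(Pf,\ n^{-1/2}G_1(P^\perp f),\dots,n^{-1/2}G_n(P^\perp f)\big)\in\mathbb R^{2n}.$$

The feature vector is $x(s)=J\phi(s)$ if this has norm at most 3, and $x(s)=0$ otherwise.

The algorithm then optimizes the $d=2n$ weights. Most rounds use a narrow perturbation to estimate the slope. A fraction $1/\lambda$ of the rounds use $\lambda$ times the variance to estimate curvature. The curvature signal and the exploration cost are both proportional to the variance, so both keep their order. Noise, however, enters the curvature estimate $\lambda$ times less often.

---

**Algorithm 1** Two-Scale Bandit Newton

**Given:** features $x:S\to\mathbb R^d$ and parameters $\eta,\gamma,\lambda,Y$.

**Notation:** $h(y)=Y(1-e^{-y/Y})$. The map $\Pi_A$ projects onto $\{\|w\|\le3\}$ in the norm $\|v\|_A^2=v^\top Av$.

Set $w_1=0$ and $A_1=\lambda I$. For $t=1,\dots,T$:

1. If $A_t\not\succeq\lambda I/2$, submit the zero policy in all remaining rounds.
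2. Draw $u_t\sim\mathcal N(0,I)$ and $b_t\sim\mathrm{Bernoulli}(1/\lambda)$ independently.
3. If $b_t=0$, submit $\langle w_t+A_t^{-1/2}u_t,x(\cdot)\rangle$. Keep $A_{t+1}=A_t$ and set
$$w_{t+1}=\Pi_{A_t}(w_t-\eta y_tA_t^{-1/2}u_t).$$
4. If $b_t=1$, submit $\langle w_t+\sqrt\lambda A_t^{-1/2}u_t,x(\cdot)\rangle$. Keep $w_{t+1}=w_t$ and set
$$A_{t+1}=A_t+\gamma h(y_t)A_t^{1/2}(u_tu_t^\top-I)A_t^{1/2}.$$

---

### 3.1 Regret Bounds

Fix $0<m<\beta$.

**Assumption 1.** *Each $\ell_t$ is twice continuously differentiable, with $m\le\ell_t''\le\beta$.*

**Assumption 2.** *Each $\ell_t$ is nonnegative, with $\ell_t(0)\le1$.*

We call such losses *admissible*, and write $R_T^{\rm blind}$ and $R_T^{\rm sighted}$ for the minimax regrets over them. The relevant complexity measure comes from the Kolmogorov widths of $\phi(S)$:

$$\omega_n=\inf_{\dim V\le n}\ \sup_{s\in S}\operatorname{dist}(\phi(s),V),\qquad N_T=\max\{n\ge1:\omega_{n-1}\ge nT^{-1/4}\}.$$

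Since $\omega_n\le\omega_0=1$, we have $1\le N_T\le T^{1/4}$. We bound the error of the features first and the error of the optimizer second. Proofs omitted from the main text are in the appendix.

**Theorem 1** (Approximation Error). *Suppose $\sup_s\operatorname{dist}(\phi(s),V)\le\omega$. For every $\|\pi\|_{\mathcal H}\le1$ there is a vector $w_\pi$ of norm at most 3, determined by $G_1,\dots,G_n$, such that for every $s$ and admissible $\ell$,*

$$\mathbb E\,\ell(\langle w_\pi,x(s)\rangle)\le\ell(\pi(s))+\beta\omega^2/n+2e^{-2n}.$$

For a tuning parameter $L\ge1$, run Algorithm 1 with

$$\eta=\sqrt{L/T},\qquad \gamma=\frac{m\eta}{2\beta},\qquad \lambda=C_0dL,\qquad Y=\frac{6\beta(2+99\beta)}m.$$

If $d\eta>c_0$, submit the zero policy throughout instead. Here $C_0$ is a sufficiently large constant and $c_0$ a sufficiently small one.

**Theorem 2** (Optimization Error). *Let $d\ge\log T$, and let the unobserved vectors $x_t=x(s_t)$ be fixed, with $\|x_t\|\le3$. For admissible losses and every $\|w\|\le3$,*

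$$\mathbb E\sum_t y_t-\sum_t\ell_t(\langle w,x_t\rangle)\le C\sqrt{T/L}\,(dL+\Gamma),\qquad \Gamma=\log\det\Big(I+\frac1{d\sqrt T}\sum_tx_tx_t^\top\Big).$$

*In particular, $L=\log T$ gives regret at most $Cd\sqrt{T\log T}$.*

Together these results give a bound that is nearly optimal for each individual kernel.

**Theorem 3** (Blind Contextual Bandits). *For every kernel with $\sup_sk(s,s)=1$ and every $T\ge3$,*

$$cN_T\sqrt T\le R_T^{\rm blind}\le C(N_T+\log T)\sqrt{T\log T}.$$

*The constants depend only on $m,\beta$. The lower bound holds even for i.i.d. contexts and a fixed loss function $\ell(s,a)$ with bounded i.i.d. additive noise.*

*Proof.* Put $n=N_T+\lceil\log T\rceil$. Maximality of $N_T$ gives $\omega_n\le\omega_{N_T}<nT^{-1/4}$, so Theorem 1 applies with $\omega=nT^{-1/4}$. The total approximation error is at most $\beta n\sqrt T+2$. Conditionally on the Gaussian processes, apply Theorem 2 with $d=2n$, $L=\log T$ and $w=w_\pi$. This proves the upper bound. The lower bound is proved in Appendix C. □

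We now specialize to two standard families. A *Sobolev kernel* is one whose RKHS is $H^r([0,1]^p)$, with an equivalent norm, for some real $r>p/2$. Matérn kernels are examples.

**Theorem 4** (Sobolev and Gaussian Kernels).

*(a) For a Sobolev kernel,*

$$R_T^{\rm blind}\asymp T^{\frac{p+r}{p+2r}},\qquad R_T^{\rm sighted}\asymp T^{\frac{p+2r}{p+4r}}.$$

*The sighted lower bound holds even for quadratic losses.*

*(b) For $k(s,s')=e^{-\|s-s'\|^2/2}$ on $[0,1]^p$, we have $N_T\asymp(\log T/\log\log T)^p$. Hence $R_T^{\rm blind}=O(\sqrt{T\log^3T})$ if and only if $p=1$.*

In part (a), replacing $p$ by $2p$ in the sighted exponent gives the blind exponent.

## 4 Quadratic Losses

The lower bound of Theorem 3 holds however close $\beta/m$ is to one. It is natural to expect it to hold for quadratics too, such as the squared errors in the experiments of Corcoran et al. The next result shows otherwise.

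**Theorem 5** (Quadratic Losses). *For a Sobolev kernel, there is a blind learner whose regret is at most $CT^{(p+2r)/(p+4r)}\log T$ whenever every $\ell_t$ is an admissible quadratic. The contexts and all three coefficients of each loss may be chosen by an oblivious adversary.*

By Theorem 4(a), this is optimal up to the logarithm even among sighted learners.

The learner assigns each context a short message containing what a local Newton update needs. In each round it guesses a message and adds a large constant, with a random sign, to its policy on the contexts having that message. A large loss shows that the guess was right, and so reveals the message. A wrong guess costs nothing.

For a quadratic, that same large loss gives an unbiased estimate of the derivative at the unperturbed action. For a general admissible loss, distant values need not say anything about the minimizer. This is the property that the lower bound of Theorem 3 exploits.

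## 5 Conclusion

Kolmogorov widths determine, up to logarithms, how well a learner can compete with an RKHS of policies from loss values alone. For Sobolev policies, blindness doubles the effective context dimension, while for exactly quadratic losses it costs at most a logarithm.

Our results concern unconstrained scalar actions and an oblivious adversary, and we have not addressed the cost of computing the features. A characterization for quadratic losses that covers every kernel remains open.

## References

J. Acharya, C. Canonne, and H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Trans. Inf. Theory*, 2020.

A. Akhavan, K. Lounici, M. Pontil, and A. Tsybakov. A conversion theorem and minimax optimality for continuum contextual bandits. arXiv:2406.05714, 2024.

A. Bakhtiari, K. Jamieson, T. Lattimore, and L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531, 2026.

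L. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

C. Corcoran, H. Pareek, I. Yang, and P. Ravikumar. Nonparametric contextual bandit optimization via random approximation. Manuscript.

T. Dupont and R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.*, 1980.

D. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge, 1996.

A. Flaxman, A. Kalai, and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. *SODA*, 2005.

R. Gill and B. Levit. Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli*, 1995.

O. Hanna, L. Yang, and C. Fragouli. Learning from distributed users in contextual linear bandits without sharing the context. *NeurIPS*, 2022.

E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.

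T. Lattimore and A. György. A second-order method for stochastic bandit convex optimisation. *COLT*, 2023.

P. Mathé. Random approximation of Sobolev embeddings. *J. Complexity*, 1991.

B. Polyak and A. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Probl. Inf. Transm.*, 1990.

A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

N. Rajaraman and Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.

A. Saha, N. Natarajan, P. Netrapalli, and P. Jain. Optimal regret algorithm for pseudo-1d bandit convex optimization. arXiv:2102.07387, 2021.

O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. *COLT*, 2013.

A. Slivkins. Contextual bandits with similarity information. *JMLR*, 2014.

I. Steinwart, D. Hush, and C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inf. Theory*, 2006.

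A. Suggala, Y. J. Sun, P. Netrapalli, and E. Hazan. Second order methods for bandit optimization and control. *COLT*, 2024.

A. Vemula, W. Sun, and J. A. Bagnell. Contrasting exploration in parameter and action space: A zeroth-order optimization perspective. arXiv:1901.11503, 2019.

# Appendix

We use three elementary facts. First, an admissible loss satisfies

$$\ell'(a)^2\le2\beta\ell(a),\qquad \tfrac m4a^2-1\le\ell(a)\le2+\beta a^2.\tag{1}$$

The derivative bound follows from $\ell(a-\ell'(a)/\beta)\ge0$, and it gives the upper bound on $\ell$ by expansion at zero. The lower bound follows from $\ell(a)\ge\frac m2(a-a^*)^2$ and $\frac m2(a^*)^2\le1$, where $a^*$ is the minimizer.

Second, for a random action $a$,

$$\ell(\mathbb Ea)\le\mathbb E\ell(a)\le\ell(\mathbb Ea)+\tfrac\beta2\operatorname{Var}a.\tag{2}$$

Third, if $B_1\succ0$ and $B_{t+1}=B_t+v_tv_t^\top$, the matrix determinant lemma gives

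$$\sum_{t\le T}v_t^\top B_{t+1}^{-1}v_t\le\log\det(B_1^{-1}B_{T+1}).\tag{3}$$

If every $v_t^\top B_t^{-1}v_t\le1$, we may replace $B_{t+1}^{-1}$ by $B_t^{-1}$ at the cost of a factor 2.

## A Proof of Theorem 1

Set $w_\pi=J\pi$ if $\|J\pi\|\le3$, and $w_\pi=0$ otherwise. The product $G_j(f)G_j(g)$ has mean $\langle f,g\rangle$ and variance at most $2\|f\|^2\|g\|^2$. Thus $\langle J\pi,J\phi(s)\rangle$ has mean $\pi(s)$ and variance at most $2\omega^2/n$. By (2), its expected loss is at most $\ell(\pi(s))+\beta\omega^2/n$.

For $\|f\|\le1$,

$$\Pr(\|Jf\|>3)\le\Pr(\chi_n^2>9n)\le e^{-2n}.$$

If either vector is replaced by zero, the action becomes zero and the loss increases by at most 1. □

## B Proof of Theorem 2

If $d\eta>c_0$, the zero policy has regret at most $T\le d\sqrt{LT}/c_0$. So assume $d\eta\le c_0$. Write $\mathbb E_t$ for expectation given the rounds before $t$. Call a round *active* if Step 1 has not stopped the algorithm.

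**The mean curvature update.** In an active round put $\bar a_t=\langle w_t,x_t\rangle$ and $\sigma_t^2=x_t^\top A_t^{-1}x_t\le18/\lambda$. Given the past and $b_t$, the action is Gaussian with mean in $[-9,9]$ and variance at most 18. By (1), the conditional mean of $y_t$ is at most $F=2+99\beta$, and its fourth moment is at most $C$.

Let $\Delta_t=A_{t+1}-A_t$. Two Gaussian integrations by parts produce a factor $\lambda$, which cancels $\Pr(b_t=1)$. Thus, for a standard normal $g$,

$$\mathbb E_t\Delta_t=\gamma\kappa_tx_tx_t^\top,\qquad \kappa_t=\mathbb E_g(h\circ\ell_t)''(\bar a_t+\sqrt\lambda\sigma_tg).$$

By (1),

$$m-3\beta\ell/Y\le(h\circ\ell)''=e^{-\ell/Y}\big(\ell''-(\ell')^2/Y\big)\le\beta.$$

Since $Y=6\beta F/m$, it follows that $m/2\le\kappa_t\le\beta$.

**Concentration.** Define

$$B_t=\lambda I+\frac{m\gamma}2\sum_{i<t}x_ix_i^\top,\qquad M_t=\sum_{i<t}(\Delta_i-\mathbb E_i\Delta_i).$$

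The matrices $B_t$ are deterministic. Let $\tau$ be the first $t\le T$ with $\|B_t^{-1/2}M_tB_t^{-1/2}\|>1/2$, or $T+1$ if there is none. By induction, every round $t<\tau$ satisfies $B_t\preceq A_t-M_t\preceq(2\beta/m)B_t$, hence

$$B_t/2\preceq A_t\preceq CB_t,\tag{4}$$

and is active.

Fix $t\le T$ and $v$ with $v^\top B_tv=1$. For $i<t\wedge\tau$,

$$X_i:=v^\top\Delta_iv=\gamma b_ih(y_i)(v^\top A_iv)(g_i^2-1),$$

where, given the past, $g_i$ is standard normal and independent of $b_i$. By (4) and $0\le h\le Y$, we have $|X_i|\le C\gamma b_i|g_i^2-1|$. The inequality $e^z\le1+z+z^2e^{|z|}$ then gives

$$\mathbb E_i e^{\theta(X_i-\mathbb E_iX_i)}\le e^{C\theta^2\gamma^2/\lambda}\qquad\text{for }|\theta|\gamma\le c.$$

For small $c_0$ we may take $\theta=\pm24d$. Since $\gamma^2T/\lambda\le1/(C_0d)$, a large $C_0$ gives

$$\Pr(|v^\top M_{t\wedge\tau}v|>1/4)\le2e^{-6d+Cd/C_0}\le2e^{-5d}.$$

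The unit sphere has a $1/4$-net of size at most $9^d$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. Hence $\Pr(\tau=t)\le2\cdot9^de^{-5d}\le2/T^2$, and $\Pr(\tau\le T)\le2/T$.

Every round, active or not, has conditional expected loss at most $F$. The rounds $t\ge\tau$ therefore contribute at most $2F$ to the regret.

**Regret before $\tau$.** Put $\Phi_t=\|w_t-w\|_{A_t}^2$ and $D_t=\langle w_t-w,x_t\rangle$. Let $\tilde\ell_t(a)=\mathbb E_g\ell_t(a+\sigma_tg)$ and $\eta'=\eta(1-1/\lambda)\ge\eta/2$. Integration by parts gives

$$\mathbb E_t[y_tA_t^{1/2}u_t\mid b_t=0]=\tilde\ell_t'(\bar a_t)x_t.$$

Projection does not increase the distance to $w$, and $\mathbb E_t[y_t^2\|u_t\|^2]\le Cd$. Averaging over the two kinds of round yields

$$\mathbb E_t\Phi_{t+1}\le\Phi_t-2\eta'\tilde\ell_t'(\bar a_t)D_t+C\eta^2d+\gamma\beta D_t^2.$$

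Strong convexity of $\tilde\ell_t$ and (2) give

$$\tilde\ell_t'(\bar a_t)D_t\ge\ell_t(\bar a_t)-\ell_t(\langle w,x_t\rangle)-\tfrac\beta2\sigma_t^2+\tfrac m2D_t^2.$$

Also $\mathbb E_ty_t\le\ell_t(\bar a_t)+\beta\sigma_t^2$ by (2), and $\gamma\beta\le m\eta'$. Therefore

$$\mathbb E_ty_t-\ell_t(\langle w,x_t\rangle)\le\frac{\Phi_t-\mathbb E_t\Phi_{t+1}}{2\eta'}+C\eta d+\tfrac{3\beta}2\sigma_t^2.$$

The event $\{t<\tau\}$ is determined before round $t$, so we may sum over $t<\tau$ and take expectations. We have $\Phi_1\le9\lambda$. We also have $\Phi_\tau\ge0$, because $A_\tau\succeq(1-\gamma Y)A_{\tau-1}\succeq0$ for small $c_0$. By (3), (4) and $m\gamma/(2\lambda)\le1/(d\sqrt T)$,

$$\sum_{t<\tau}\sigma_t^2\le\frac C\eta\log\det(B_{T+1}/\lambda)\le\frac{C\Gamma}\eta.$$

The regret is thus at most $C(\lambda/\eta+\eta dT+\Gamma/\eta)+2F$, which is the claimed bound. The last assertion follows from $\Gamma\le d\log(1+9\sqrt T)$. □

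## C Proof of the Lower Bound in Theorem 3

**Contexts and prior.** Let $n$ satisfy $\omega_{n-1}>0$. Choose $z_1,\dots,z_n\in S$ whose Gram matrix $\mathbf K$ has determinant at least a quarter of the supremum. Each $\phi(z_i)$ is at distance at least $\omega_{n-1}/2$ from the span of the others. Otherwise, replacing $z_i$ would multiply the determinant by more than 4. It follows that $(\mathbf K^{-1})_{ii}\le4/\omega_{n-1}^2$.

Let $\zeta\le1$ be a small constant and suppose $\epsilon^2\le\zeta\omega_{n-1}^2/n$. The density $q(x)=\frac{15}{16}(1-x^2)_+^2$ is continuously differentiable and satisfies $(q')^2\le15q$. Draw $\theta_1,\dots,\theta_n$ independently from $q$ rescaled to $[-\epsilon,\epsilon]$. Then $\mathbb E\,\theta^\top\mathbf K^{-1}\theta\le4\zeta$. So, with probability at least $1-4\zeta$, some policy in the unit ball satisfies $\pi(z_i)=\theta_i$ for all $i$.

**Losses.** Put $\mu=(m+\beta)/2$. Choose a smooth, compactly supported $\psi$ with $\psi(x)=x$ on $[-1,1]$ and $|\psi''|\le(\beta-m)/(\beta+m)$. The last condition can be arranged by replacing $\psi(x)$ with $b\psi(x/b)$ for large $b$. For $|v|\le\epsilon$ define

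$$g_v(a)=\mu\big(\tfrac12a^2-v\epsilon\,\psi(a/\epsilon)+\tfrac12\epsilon^2\big).$$

Then $m\le g_v''\le\beta$, the minimizer is $v$, and $0\le g_v(v)\le g_v(0)=\mu\epsilon^2/2$.

In each round draw $i$ uniformly, and set $s_t=z_i$ and $\ell_t=g_{\theta_i}+\xi_t$. The independent noise $\xi_t$ has density $\rho$, which is $q$ rescaled to $[0,1/2]$. These losses are admissible for small $\zeta$, and the whole sequence can be drawn in advance. We may fix the learner's internal randomness.

**Information.** Given $\theta$ and the past observations, $y_t$ has density $\frac1n\sum_i\rho(y-c_i)$, where $c_i=g_{\theta_i}(\pi_t(z_i))$. The trace of its Fisher information about $\theta$ is

$$\frac1n\int\frac{\sum_i(\partial_{\theta_i}c_i)^2\rho'(y-c_i)^2}{\sum_i\rho(y-c_i)}\,dy.$$

We have $|\partial_{\theta_i}c_i|\le C\epsilon$ and $(\rho')^2\le C\rho$, so the integrand is at most $C\epsilon^2$. Moreover, $\partial_{\theta_i}c_i=0$ unless $|\pi_t(z_i)|\le C\epsilon$, in which case $|c_i|\le C$. The integrand therefore vanishes outside a fixed bounded interval. The trace is at most $C\epsilon^2/n$ for every policy $\pi_t$.

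Let $\mathcal I$ be the expected sum of these traces over all rounds. We use the van Trees argument (Gill and Levit, 1995). The joint density of $\theta$ and the observations is continuously differentiable and compactly supported in $\theta$. Let $U$ be its logarithmic gradient in $\theta$. The contributions of the rounds to $U$ are martingale differences given $\theta$, so $\mathbb E\|U\|^2\le Cn/\epsilon^2+\mathcal I$.

For any bounded estimator $\hat\theta$, integration by parts gives $\mathbb E\langle\hat\theta-\theta,U\rangle=n$. Hence

$$\mathbb E\|\hat\theta-\theta\|^2\ge\frac{n^2}{Cn/\epsilon^2+\mathcal I}.$$

Clipping to $[-\epsilon,\epsilon]^n$ extends this to all estimators.

**Regret.** Let $R'$ be the learner's expected total loss in excess of the roundwise minima. Apply the last bound to $\hat\theta_i=\pi_t(z_i)$ in each round. Strong convexity gives

$$R'\ge\frac{mTn}{2(Cn/\epsilon^2+\mathcal I)}.$$

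As comparator, use the interpolating policy when it lies in the unit ball, and zero otherwise. The expected regret is then at least $R'-2\zeta\mu T\epsilon^2$. Thus, if $\mathcal I\le Cn/\epsilon^2$ with $C$ independent of $\zeta$, a small enough $\zeta$ gives

$$\text{regret}\ge cT\epsilon^2.\tag{5}$$

Take $n=N_T$ and $\epsilon^2=\zeta n/\sqrt T$. The definition of $N_T$ ensures $\epsilon^2\le\zeta\omega_{n-1}^2/n$. Also $\mathcal I\le CT\epsilon^2/n\le Cn/\epsilon^2$. Now (5) gives regret at least $cN_T\sqrt T$. □

## D Proof of Theorem 4

**Sobolev widths.** Put $\alpha=2r/p>1$. The $\omega_n$ are the approximation numbers of the embedding of $\mathcal H$ into the bounded functions. For $H^r([0,1]^p)$ they satisfy $\omega_n^2\asymp n^{1-\alpha}$ (Edmunds and Triebel, 1996).

Let $\Sigma=\frac1T\sum_t\phi(s_t)\otimes\phi(s_t)$. Its eigenvalues beyond the $j$th sum to at most $\omega_j^2$, so the $2j$th is at most $Cj^{-\alpha}$. Consequently,

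$$\log\det(I+Cn^\alpha\Sigma)\le\sum_{j\ge1}\log\big(1+C(n/j)^\alpha\big)\le Cn.\tag{6}$$

**Blind rate.** The widths give $N_T\asymp T^{1/(2+2\alpha)}$, so $N_T\sqrt T\asymp T^{(p+r)/(p+2r)}$. The lower bound is Theorem 3.

For the upper bound, repeat the proof of that theorem with $L=1$. We have $x_tx_t^\top\preceq J\phi(s_t)(J\phi(s_t))^\top$. The expected average of the right side is block diagonal. One block is $P\Sigma P$, and the other is at most $(\omega^2/n)I_n=(n/\sqrt T)I_n$. Since $\sqrt T/n\le Cn^\alpha$, concavity of $\log\det$ and (6) give $\mathbb E\Gamma\le Cn$. The regret is at most $Cn\sqrt T\le CN_T\sqrt T$.

**Sighted upper bound.** Now take $n=\lceil T^{1/(1+2\alpha)}\rceil$, so that $\sqrt{nT}\asymp T^{(p+2r)/(p+4r)}$. Put $\lambda=\sqrt{nT}$, $\delta^2=\sqrt{n/T}$ and

$$A_t=\lambda I+m\sum_{i\le t}\phi(s_i)\otimes\phi(s_i).$$

Starting from $f_1=0$, play $f_t(s_t)+\delta u_t$ with $u_t$ standard normal, and set $g_t=y_tu_t/\delta$. Let $f_{t+1}$ be the $A_t$-projection of $f_t-g_tA_t^{-1}\phi(s_t)$ onto the unit ball. With $D_t=f_t(s_t)-\pi(s_t)$,

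$$\|f_{t+1}-\pi\|_{A_t}^2\le\|f_t-\pi\|_{A_{t-1}}^2+mD_t^2-2g_tD_t+g_t^2\|\phi(s_t)\|_{A_t^{-1}}^2.$$

As in Appendix B, $\mathbb E_tg_t$ is the derivative of the smoothed loss, whose strong convexity absorbs $mD_t^2$. Also $\mathbb E_tg_t^2\le C/\delta^2$. By (2), (3) and (6), the regret is at most

$$\lambda/2+C\delta^{-2}\log\det(I+mT\Sigma/\lambda)+\beta\delta^2T\le C\sqrt{nT}.$$

**Sighted lower bound.** Use Appendix C with this $n$, the quadratic losses $g_v(a)=\frac\mu2(a-v)^2$, and

$$\epsilon^2=\zeta\omega_{n-1}^2/n\asymp\zeta\sqrt{n/T}.$$

When $s_t=z_i$ is observed, that round's Fisher information has trace at most $C(\pi_t(z_i)-\theta_i)^2$. Hence $\mathcal I\le CR'$. If $R'\ge T\epsilon^2$, then (5) holds directly. Otherwise $\mathcal I\le CT\epsilon^2\le Cn/\epsilon^2$, and (5) holds again. The regret is at least $c\sqrt{nT}$.

**Gaussian kernel.** The functions $e^{-\|s\|^2/2}s^j/\sqrt{j!}$, indexed by multi-indices $j$, form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). For an integer $b\ge2$, let $V_b$ be spanned by the $b^p$ basis functions with all $j_i<b$. Then

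$$\omega_{b^p}^2\le\sup_s e^{-\|s\|^2}\sum_{i\ge b}\frac{\|s\|^{2i}}{i!}\le\frac{p^b}{b!}.$$

Conversely, if $\dim V<b^p$, some nonzero $f\in V_b$ is orthogonal to $V$. A polynomial of degree less than $b$ in each variable has coefficients at most $C^b$ times its supremum on the cube. Therefore

$$\|f\|_{\mathcal H}\le e^{Cb\log b}\|f\|_\infty\le e^{Cb\log b}\|f\|_{\mathcal H}\sup_s\operatorname{dist}(\phi(s),V).$$

Thus $\log(1/\omega_n)\asymp n^{1/p}\log n$ for large $n$, which gives the stated order of $N_T$. The upper bound of Theorem 3 settles $p=1$, and its lower bound settles $p\ge2$. □

## E Proof of Theorem 5

We may assume that $T$ is large. Put $\alpha=2r/p$. Let $n\asymp T^{1/(1+2\alpha)}$ be a power of $2^p$, and let $K=\lceil\sqrt{T/n}\rceil\asymp n^\alpha$. We prove a regret bound of $CnK\log T$ against any fixed $\|\pi\|_{\mathcal H}\le1$.

**Local features.** Let $Q$ be a dyadic cube of volume at most $1/n$, and put $\nu_Q=\operatorname{vol}(Q)^{(\alpha-1)/4}$. Write $|\cdot|_Q$ for the order-$r$ Sobolev seminorm on $Q$, and $\langle\cdot,\cdot\rangle_Q$ for its semi-inner product. Let $P_Q$ be the $L^2(Q)$ projection onto polynomials of degree less than $r$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding and scaling give

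$$\|f-P_Qf\|_{L^\infty(Q)}\le C\nu_Q^2|f|_Q\qquad\text{for all }f\in H^r(Q).$$

Thus $f(s)-P_Qf(s)=\langle f,e_s\rangle_Q$ for a representer with $|e_s|_Q\le C\nu_Q^2$. Over the cubes of any one size, $\sum_Q|\pi|_Q^2\le C$. Summing over sizes gives

$$\sum_Q\nu_Q^4|\pi|_Q^2\le Cn^{1-\alpha}.\tag{7}$$

For each $Q$, draw an isonormal process $G_Q$ for $\langle\cdot,\cdot\rangle_Q$. Write $[v]=v\mathbf 1\{|v|\le1\}$. Define two vectors of constant dimension:

- $x_Q(s)$ lists the monomials of degree less than $r$, in coordinates mapping $Q$ to the unit cube, followed by $[G_Q(e_s)/\nu_Q]$.
- $w_Q^*$ lists the corresponding coefficients of $P_Q\pi$, followed by $[\nu_QG_Q(\pi)]$.

Then $1\le\|x_Q(s)\|\le C$, and $w_Q^*$ lies in a ball $W$ of known constant radius. Both Gaussian variables have standard deviation at most $C\nu_Q\le Cn^{-(\alpha-1)/4}$, so each is truncated with probability at most $1/T$. As in Appendix A, for $s\in Q$,

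$$\mathbb E\,\ell(\langle w_Q^*,x_Q(s)\rangle)\le\ell(\pi(s))+C\nu_Q^4|\pi|_Q^2+C/T.\tag{8}$$

**Messages.** The learner maintains a partition into dyadic cells, starting with the $n$ cubes of volume $1/n$. Each cell holds a pair $(w,A)$ with $w\in W$. The pair starts at $(0,\lambda_0I)$, for a constant $\lambda_0\ge m\sup\|x_Q(s)\|^2$. The base policy is $\bar\pi(s)=\langle w,x_Q(s)\rangle$ on $Q$, and it is bounded by a constant $a_0$.

For $s\in Q$ put $z=A^{-1/2}x_Q(s)$ and $i=\lceil\log_2\|z\|\rceil$. Let $\varepsilon=c_1/\log T$ for a small constant $c_1$. Round the entries of $z$ and $zz^\top$ randomly and without bias, to grids of mesh $c\varepsilon2^i$ and $c\varepsilon4^i$ respectively, preserving symmetry. The results satisfy

$$\|\hat z-z\|\le\varepsilon\|z\|,\qquad\|\hat Z-zz^\top\|\le\varepsilon\|z\|^2.$$

The *message* of $s$ is $(Q,\hat z,\hat Z)$. Fresh rounding thresholds are drawn before each round, so within a round the message is a known function of $s$.

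We show below that there are at most $Cn$ cells and that $c/\sqrt T\le\|z\|\le C$. The number of possible messages is then at most $Cn(\log T)^C\le K$, since $\alpha>1$. Label them by distinct elements of $\{1,\dots,K\}$.

**The algorithm.** In each round draw a uniform label $j\in\{1,\dots,K\}$ and a uniform sign $b$, and submit

$$\pi_t(s)=\bar\pi(s)+bM\,\mathbf 1\{\text{the message of }s\text{ has label }j\}.$$

Call the round a *hit* if the indicator equals one at $s_t$. By (1), for a large enough constant $M$, a hit occurs exactly when $y_t>2+\beta a_0^2$. The learner therefore recognizes each hit and knows its message.

On a hit it sets $g=by_t/M$ and updates the named cell:

$$A^+=A^{1/2}(I+m\hat Z)A^{1/2},\qquad w^+=\Pi_{A^+}\big(w-g(A^+)^{-1}A^{1/2}\hat z\big),$$

where the projection is onto $W$. After a cell receives $K$ hits, it is replaced by its $2^p$ children, freshly initialized. After $2nK$ hits in total, the learner stops and submits zero thereafter. Thus at most $Cn$ cells are ever created.

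Until the learner stops, a hit has probability exactly $1/K$ given the Gaussian processes, the past, the rounding thresholds and the sign. This has three consequences.

1. The sequence of hits is independent of the Gaussian processes. So is the sequence of partitions, since the contexts are fixed.
2. Each cube serves as the cell of $s_t$ for at most $K^2$ rounds in expectation.
3. Since $T/K\le nK$, a Chernoff bound shows that the learner stops with probability at most $e^{-nK/3}$.

**Control of the matrices.** Within one cell, let $B=\lambda_0I+m\sum xx^\top$, summed over the true feature vectors of its past hits. We claim that $B/2\preceq A\preceq2B$ always.

Suppose this held before each hit so far. Then (3) gives

$$\sum_{\text{hits}}\|z\|^2\le C\log T,\tag{9}$$

with $C$ independent of $c_1$. Each update satisfies

$$(1-m\varepsilon\|z\|^2)(A+mxx^\top)\preceq A^+\preceq(1+m\varepsilon\|z\|^2)(A+mxx^\top).$$

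By (9), for small $c_1$ the products of these factors lie in $[1/2,2]$. This proves the claim by induction. The claim also gives $c/\sqrt T\le\|z\|\le C$, as required above.

**Regret.** Consider a round before the learner stops, with $s_t$ in the current cell $Q$. Put $\bar a=\bar\pi(s_t)$, $a^*=\langle w_Q^*,x_Q(s_t)\rangle$ and $\Phi=\|w-w_Q^*\|_A^2$. Condition on the Gaussian processes, the past and a hit. The sign and the rounding remain independent with their original laws, and $|g|\le C$. Since $\ell_t$ is quadratic,

$$\mathbb Eg=\frac{\ell_t(\bar a+M)-\ell_t(\bar a-M)}{2M}=\ell_t'(\bar a).$$

This is the only use of the quadratic assumption. Expanding the update and using strong convexity gives

$$\begin{aligned}\mathbb E\Phi^+&\le\Phi+m(\bar a-a^*)^2-2\ell_t'(\bar a)(\bar a-a^*)+C\|z\|^2\\&\le\Phi-2\big(\ell_t(\bar a)-\ell_t(a^*)\big)+C\|z\|^2.\end{aligned}$$

Each round is a hit with probability $1/K$, and each cell starts with $\Phi\le C$. Telescoping within cells and using (9), we obtain

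$$\mathbb E\sum_t\big(\ell_t(\bar a)-\ell_t(a^*)\big)\le CnK\log T,$$

where the sum is over the rounds before stopping.

Three costs remain. By (2), the perturbations cost at most $\beta M^2T/(2K)\le CnK$. By (7), (8) and consequences 1 and 2, replacing $a^*$ with $\pi(s_t)$ costs at most $CK^2n^{1-\alpha}+C\le CnK$. By consequence 3, the rounds after stopping cost at most $Te^{-nK/3}\le C$.

The regret is therefore at most $CnK\log T$, and $nK\asymp T^{(p+2r)/(p+4r)}$. □
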